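# Universal Correlators for Delay Estimation in Impulsive Optical Receivers and Their Cost in Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the delay of a periodic optical signal by locating the peak of the correlation between the photo-current and a deterministic waveform, in the presence of shot noise, random avalanche gains and white thermal noise. When the waveform is held fixed and the signal-to-noise ratio (SNR) grows, the best waveform is known to be logarithmic in the signal, and both the thermal noise and the gain fluctuations degrade its accuracy. We ask what happens if the waveform is optimized at the given SNR.

For an impulsive single-electron response, we show that one correlator can imitate, in probability, any shift-equivariant function of the photon arrival times. Hence, at every SNR, the infimum of the mean square error (MSE) over correlators equals the minimum MSE of a noiseless photon counter for a uniformly distributed delay.

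We then study the bandwidth needed to outperform the logarithmic correlator. Here we assume a smooth positive signal, gains with an exponential moment, and a thermal noise level proportional to the mean photon number $\Lambda\to\infty$. For the probability that the error exceeds a small fixed tolerance, bandwidth $e^{O(\Lambda)}$ suffices to approach the error exponent of the photon counter. With bandwidth $e^{o(\Lambda)}$, no correlator improves on the exponent of the logarithmic one, to leading order in the tolerance.

## 1 Introduction and Background

A LIDAR receiver measures distance by estimating the delay of reflected light. One of the simplest ways to do so is to pass the photo-current through a linear filter and report the time at which the output peaks. The photo-current is commonly modeled as
$$y(t)=\sum_{k=1}^K g_kh(t-t_k)+n(t),\tag{1}$$
where $\{t_k\}$ are Poisson arrival times with rate $\lambda(t-\theta)$, $\{g_k\}$ are random avalanche gains, $h$ is the single-electron pulse, and $n$ is white Gaussian noise with spectral density $N_0/2$. The estimator associated with a waveform $w$ is
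$$\hat\theta_w=\arg\max_\tau Q_w(\tau),\qquad Q_w(\tau)=\int y(t)w(t-\tau)\,dt.\tag{2}$$

For a noiseless photon counter, Bar-David [2] analyzed the maximum likelihood (ML) estimator, which is the correlator $w=\ln\lambda$. With thermal noise the likelihood is much more complicated, and Hero [3] derived a nonlinear estimator from an approximation to it. Merhav [1] kept the simple structure (2), treated $h$ as an impulse, and minimized the high-SNR MSE over $w$. With the electron charge as the unit, his solution is
$$w_*(t)=\ln\bigl[N_0/2+\overline{g^2}\lambda(t)\bigr],\tag{3}$$
which can also be viewed as a quasi-likelihood estimator [6]. Later work on optimal correlators [4], [5] deals with detection.

The derivation of (3) linearizes $\dot Q_w$ around the true delay, which is appropriate when $w$ is fixed and the SNR tends to infinity. It leaves the following question open. *At a given SNR, how accurate is the best estimator of the form (2)?*

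The answer is that, for impulsive $h$, the structure (2) costs nothing at all. Theorem 1 shows that a single correlator can approximate every shift-equivariant function of the arrival times. This includes the Pitman estimator [7], which is exactly optimal for a finite number of photons (see [8] for recent work on finite-sample optimality). Universal approximation of equivariant maps is known for convolutional networks with many channels and nonlinear activations [9]. Here there is one filter, and the only nonlinear operation is the search for the peak.

To see how this is possible, let $w$ be a very fine comb whose teeth cover a small fraction of the time axis. Such a waveform collects almost no thermal noise. At most shifts it also collects almost no photons, but at some rare shifts every photon lands on a tooth, and the maximization in (2) finds those shifts. Their locations can be controlled through the local density of the teeth, regardless of the gains. The underlying random covering argument is related to that of Lapidoth, Malär and Wang [10] for describing Poisson point patterns.

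These combs have an enormous bandwidth, so we also ask whether this can be avoided. The criterion is the exponent of the probability of exceeding a small error, as in Bahadur's notion of efficiency [13]. Under the regularity and scaling assumptions of Section 4, Theorem 2 and its corollary show that a bandwidth exponential in the photon number brings this exponent close to that of the photon counter. Theorem 3 shows that with sub-exponential bandwidth, (3) is optimal to leading order, even among waveforms that depend on the SNR. Its proof combines the convexity of the decision regions with the spread approximation method of Kupavskii and Zakharov [11], which builds on [12]. This converse concerns tail probabilities, and we do not prove its analogue for the MSE.

Section 2 specifies the model. Section 3 treats correlators of unrestricted bandwidth, and Section 4 treats the role of the bandwidth.

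## 2 The Signal Model

The signal is periodic, with the period as the unit of time. Thus $t$ and $\theta$ lie on the circle $\mathbb T=\mathbb R/\mathbb Z$, and $|t|$ denotes the distance from $0$. In (1), the rate is $\lambda(t-\theta)=\Lambda f(t-\theta)$, where $f$ is a probability density. The gains are i.i.d. positive integers with distribution $P$, mean $\bar g$ and second moment $\overline{g^2}$. Arrivals, gains and thermal noise are independent. We write $\Gamma=\sum_kg_k$, and $\|\cdot\|$ is the $L^2(\mathbb T)$ norm. As in the derivation of (3), we take $h=\delta$, except in Theorem 3, which allows other pulses.

A correlator is an infinitely differentiable function $w$ on $\mathbb T$. It has *bandwidth* $W$ if it is a trigonometric polynomial of degree at most $W$. Ties in (2) are broken by taking the first maximizer that follows an independent, uniformly distributed point. The distribution of $\hat\theta_w-\theta$ then does not depend on $\theta$, and we define
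$$\mathrm{MSE}(w)=E|\hat\theta_w-\theta|^2,\qquad P_{\rm e}(\Delta,w)=\Pr\{|\hat\theta_w-\theta|\ge\Delta\}.$$

Both of our constructions start from a step function $w_0\ge0$ and convolve it with the Fejér kernel of degree $W$. The result $w$ has bandwidth $W$, and $\|w\|\le\|w_0\|$. Two facts about this operation will be used.

First, the photon part of $Q_w$ is the convolution of the kernel with
$$\Phi(\tau)=\sum_kg_kw_0(t_k-\tau).$$
The kernel is a probability density whose mass outside $[-r,r]$ is at most $1/(Wr)$.

Second, the thermal part $Z(\tau)=\int n(t)w(t-\tau)dt$ is a stationary Gaussian process with variance $N_0\|w\|^2/2$. By Rice's formula [14], its mean number of upcrossings of a level $x$ is $\frac{\|\dot w\|}{2\pi\|w\|}e^{-x^2/(N_0\|w\|^2)}$. Since $\|\dot w\|\le2\pi W\|w\|$,
$$\Pr\Bigl\{\max_\tau|Z(\tau)|\ge x\Bigr\}\le(2+2W)\exp\Bigl\{-\frac{x^2}{N_0\|w_0\|^2}\Bigr\}.\tag{4}$$

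## 3 Time Delay Estimation with Unrestricted Bandwidth

A measurable symmetric function $T(t_1,\dots,t_K)\in\mathbb T$, $K\ge1$, is *equivariant* if shifting all its arguments by $\tau$ shifts its value by $\tau$. It need only be defined on a shift-invariant set of full measure.

**Theorem 1.** *Let $h=\delta$, and let $f$, $P$, $\Lambda>0$ and $N_0\ge0$ be arbitrary.*

*(a) For every equivariant $T$ and every $\eta>0$, there is a trigonometric polynomial $w$ such that*
$$\Pr\{K\ge1,\ |\hat\theta_w-T(t_1,\dots,t_K)|>\eta\}\le\eta.$$

*(b) For every continuous loss function $\varrho$ on $\mathbb T$,*
$$\inf_wE\varrho(\hat\theta_w-\theta)=\min_{\hat\theta}\int_{\mathbb T}E_\theta\,\varrho(\hat\theta-\theta)\,d\theta,$$
*where the minimum is over all estimators, including those given the exact arrival times. In particular, $\inf_w\mathrm{MSE}(w)$ depends neither on $N_0$ nor on the gain distribution.*

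**Proof.** For part (a), we may take $\theta=0$ and $\eta<1/2$.

*Step 1: Reduction to finitely many patterns.* Choose an integer $K_0\ge1$ with $\Pr\{\Gamma>K_0\}\le\eta/4$, and note that $K\le\Gamma$. The function $T(\mathbf t)-t_1$ depends only on the differences $t_k-t_1$. By Lusin's theorem, there are compact sets $\mathcal K_K\subset\mathbb T^K$, $1\le K\le K_0$, consisting of tuples of distinct points and invariant under shifts and permutations, such that $T$ is continuous on each of them and
$$\Pr\{1\le K\le K_0,\ \mathbf t\notin\mathcal K_K\}\le\eta/4.$$
Call a realization *regular* if $K\ge1$, $\Gamma\le K_0$ and $\mathbf t\in\mathcal K_K$.

Divide $\mathbb T$ into $b$ equal bins. The *pattern* of a tuple is the set of bins that it occupies. By compactness, we can choose $b$ so large that the points of each tuple in $\mathcal K_K$ occupy distinct bins, and any two tuples in $\mathcal K_K$ with the same pattern have $T$-values within $\eta/3$.

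Call a set $S$ of bins, $1\le|S|\le K_0$, *good* if it is the pattern of some $\mathbf u\in\mathcal K_{|S|}$ with $|T(\mathbf u)|\le\eta/3$, and *bad* otherwise. For a regular realization, let $S(\tau)$ be the pattern of $\mathbf t-\tau$. By equivariance,
$$S(\tau)\text{ is good if }|\tau-T(\mathbf t)|\le\eta/3,\qquad S(\tau)\text{ is bad if }|\tau-T(\mathbf t)|>2\eta/3.\tag{5}$$
Photons cross bin boundaries at no more than $bK_0$ values of $\tau$. Hence there is an interval $I$ of length $\eta/(2bK_0+2)$ on which every photon stays in one bin and the pattern is a fixed good set $S_0$.

*Step 2: One comb for each bad pattern.* Let $\epsilon\to0$, with all the preceding quantities fixed, and put $a=4K_0$. Assign distinct primes $q_S$ to the bad sets, with
$$\epsilon^{-a(|S|-1/2)}\le q_S\le2\epsilon^{-a(|S|-1/2)}.$$
Divide $\mathbb T$ into $M=b\lceil1/\epsilon\rceil\prod_Sq_S$ equal *chips*. Note that $M$ is bounded by a power of $1/\epsilon$.

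For each bad $S$, draw two subsets $E_S^{\rm in},E_S^{\rm out}$ of $\mathbb Z_{q_S}$, including each residue independently with probabilities $\epsilon^a$ and $\epsilon$, respectively. Define
$$c_S(t)=\begin{cases}1\{\lfloor Mt\rfloor\bmod q_S\in E_S^{\rm in}\},&t\text{ in a bin of }S,\\ 1\{\lfloor Mt\rfloor\bmod q_S\in E_S^{\rm out}\},&\text{otherwise.}\end{cases}$$

Let $m_k=\lfloor Mt_k\rfloor$. Given $K$, the vector $\mathbf t$ has a density, so $j\mathbf t\bmod1$ tends in total variation to the uniform distribution as the integer $j$ grows. We apply this with $j=M$ and $j=M/q_S$. With probability tending to one, the fractional parts of all $Mt_k$ lie in $(\epsilon,1-\epsilon)$, and modulo each $q_S$ the numbers $m_k$ are at mutual distances at least $2$.

For such a regular realization, the following hold for all bad $S$ with probability tending to one, uniformly in $\mathbf t$.

(i) No shift $\tau$ puts the chip indices of $|S|$ photons in $E_S^{\rm in}$.

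(ii) For every set $\mathcal I$ of fewer than $|S|$ photons, there is $j\in\mathbb Z_{q_S}$ such that $m_k-j\in E_S^{\rm in}$ for $k\in\mathcal I$, and $m_k-j\in E_S^{\rm out}$ for $k\notin\mathcal I$.

For (i), the chip index of $t_k-\tau$ is $m_k-j$ or $m_k-j-1$, where $j=\lfloor M\tau\rfloor$. A union bound gives a failure probability of at most $q_S3^{K_0}\epsilon^{a|S|}\le2\cdot3^{K_0}\epsilon^{a/2}$.

For (ii), greedy selection gives at least $q_S/K_0^2$ values of $j$ whose sets $\{m_k-j\}_k$ are disjoint. These values succeed independently, each with probability at least $\epsilon^{a(|S|-1)+K_0}$. The failure probability for each $\mathcal I$ is therefore at most $\exp(-\epsilon^{-K_0}/K_0^2)$.

*Step 3: Combining the combs.* Put $A=2^{b+1}K_0$ and
$$w_0=\sum_{S\text{ bad}}A^{|S|}c_S.$$
A bad set $S$ with $|S|\ge K$ is not contained in $S_0$, so for $\tau\in I$ its bins contain fewer than $|S|$ photons. By (ii), there is a residue $j_S$ such that $c_S$ equals $1$ at all the shifted photons whenever $\tau=j/M\in I$ and $j\equiv j_S\pmod{q_S}$.

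For small $\epsilon$, the interval $I$ contains at least $\prod_Sq_S$ consecutive multiples of $1/M$. By the Chinese remainder theorem, one of them, $\tau_*$, satisfies all these congruences. Hence
$$\Phi(\tau_*)\ge\Phi_*:=\Gamma\sum_{S\text{ bad},\,|S|\ge K}A^{|S|}.$$
If $S(\tau)$ is bad, then by (i) the comb $c_{S(\tau)}$ misses a photon, whose gain is at least $1$. The combs with $|S|<K$ contribute at most $2^bK_0A^{K-1}=A^K/2$ in total. Thus
$$\Phi(\tau)\le\Phi_*-A^K+A^K/2\le\Phi_*-2.$$
By (5), this holds whenever $|\tau-T(\mathbf t)|>2\eta/3$.

*Step 4: Smoothing and thermal noise.* Smooth $w_0$ with $W=\lceil M/\epsilon^2\rceil$. The kernel has mass at most $\epsilon$ outside $[-\epsilon/M,\epsilon/M]$. The function $\Phi$ is constant within $\epsilon/M$ of $\tau_*$, and it is bounded independently of $\epsilon$. For small $\epsilon$, the photon part of $Q_w(\tau_*)$ therefore exceeds that of $Q_w(\tau)$ by more than $1$ whenever $|\tau-T(\mathbf t)|>\eta$.

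Since $E\|w_0\|^2=O(\epsilon)$, we have $\|w_0\|^2\le\sqrt\epsilon$ with probability tending to one. As $W$ is polynomial in $1/\epsilon$, (4) gives $\max|Z|<1/2$ with probability tending to one.

The probability in (a), averaged over the combs, is thus at most $\eta/2+o(1)$. Some deterministic choice of the combs proves (a).

For part (b), let $\theta$ be uniform. Given the arrival times, the gains and the noise carry no further information about $\theta$. A Bayes estimator therefore minimizes
$$\int\varrho(\tau-\theta)\prod_kf(t_k-\theta)\,d\theta$$
over $\tau$. For $K\ge1$, choose the first minimizer starting from the photon that ends the longest gap between arrivals. This is a measurable equivariant choice, so (a) applies to it. On $\{K=0\}$, all estimators have the same average risk. Since $\varrho$ is bounded and uniformly continuous, (b) follows by letting $\eta\to0$. $\square$

*Remark.* Take $N_0=0$ and $g_k\equiv1$, and condition on $K$. Then, for every fixed sample size, the estimators $\arg\max_\tau\sum_kw(t_k-\tau)$ are dense in probability among all symmetric equivariant estimators of a circular location parameter. In particular, the infimum of the risk over such M-estimators is the Pitman risk.

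## 4 The Role of the Bandwidth

We now let $\Lambda$ grow, under the following assumption.

**Assumption A.** The density $f$ is fixed, infinitely differentiable and positive, with no period smaller than $1$. The gain distribution is fixed and has a finite exponential moment. The noise level is $N_0/2=\sigma^2\Lambda$, with $\sigma>0$ fixed.

This scaling arises when many repetitions of a signal are accumulated. Both deterministic gains and the geometric gains of [1] are allowed. Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $f$, $P$ and $\sigma$, and on the accuracy parameter $\gamma$ where one appears.

Define
$$V(t)=\sigma^2+\overline{g^2}f(t),\qquad J_{\rm c}=\int\frac{\bar g^2\dot f^2(t)}{V(t)}dt,\qquad J_{\rm p}=\int\frac{\dot f^2(t)}{f(t)}dt.$$
The high-SNR MSE of the logarithmic correlator is $1/(\Lambda J_{\rm c})$ [1], and that of the ML estimator of a noiseless photon counter is $1/(\Lambda J_{\rm p})$ [2]. Note that $J_{\rm c}<J_{\rm p}$.

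*Example 1.* Let $f(t)=1+0.8\cos2\pi t$, $\overline{g^2}=2\bar g^2$ and $\sigma^2=\overline{g^2}$. Then $J_{\rm p}=1.6\pi^2$ and $J_{\rm c}=2\pi^2(2-\sqrt{3.36})$, so $J_{\rm p}/J_{\rm c}\approx4.8$. The ratio grows without bound as $\sigma$ increases. $\square$

### 4.1 The Case of Exponential Bandwidth

Let $\ell(\tau)=\sum_k\ln f(t_k-\tau)$ be the log-likelihood of the noiseless counter, and let $\tau_{\rm ML}$ maximize it.

**Theorem 2.** *Let $h=\delta$ and let Assumption A hold. There are constants $c,C,L_0$ such that, for all large $\Lambda$ and all $L\in[L_0,\Lambda^2]$, some correlator of bandwidth at most $e^{CL\Lambda}$ satisfies*
$$\Pr\{\ell(\hat\theta_w)\ge\ell(\tau_{\rm ML})-C\Lambda/L\}\ge1-e^{-c\Lambda}.$$

**Proof.** Take $\theta=0$. Let $\phi=\ln(f/\max f)$, and choose $\kappa\ge1$ that bounds both $|\phi|$ and $|\dot\phi|$. Put
$$\epsilon=e^{-20\kappa L},\qquad p(t)=\epsilon e^{L\phi(t)}\in[\epsilon^{1.05},\epsilon],\qquad M=\lceil\epsilon^{-5\Lambda/4}\rceil.$$
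The constant $L_0$ is chosen so that $\epsilon$ is as small as needed below. Draw independent uniform variables $U_0,\dots,U_{M-1}$ on $[0,1]$, and on the chip $[i/M,(i+1)/M)$ set
$$w_0(t)=\max\{0,\,1-U_i/p(i/M)\}.$$

Except with probability $e^{-c\Lambda}$, we have $|K/\Lambda-1|\le0.02$ and $\Gamma\le2\bar gK$, and all spacings between arrivals exceed $1/M$. Fix such a realization. The geometric mean $\tilde g$ of the gains lies in $[1,2\bar g]$. Define
$$z(\tau)=\tilde g\Bigl[M\prod_kp(t_k-\tau)\Bigr]^{-1/K},\qquad z_*=z(\tau_{\rm ML}).$$
The bounds on $K$, $\tilde g$ and $p$ give
$$\epsilon^{0.3}\le z(\tau)\le\epsilon^{0.15},\qquad \frac{z(\tau)}{z_*}=\exp\Bigl\{\frac LK[\ell(\tau_{\rm ML})-\ell(\tau)]\Bigr\}.\tag{6}$$

*The deficit at one shift.* Let $i_k$ be the chip containing $t_k-\tau$, and let $p_k=p(i_k/M)$. These chips are distinct, and $p_k/p(t_k-\tau)\in[1/2,2]$. The amount by which $\Phi$ falls short of $\Gamma$ is
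$$D(\tau)=\Gamma-\Phi(\tau)=\sum_kg_k\min\{1,U_{i_k}/p_k\}.$$
For $0<x\le\epsilon^{0.1}$,
$$\frac1M\Bigl(\frac{x}{2z(\tau)}\Bigr)^K\le\Pr\nolimits_U\{D(\tau)\le Kx\}\le\frac1M\Bigl(\frac{4ex}{z(\tau)}\Bigr)^K.\tag{7}$$
The lower bound follows by requiring $U_{i_k}\le xp_k/g_k$ for every $k$. The upper bound follows from the Chernoff bound
$$e^KE\,e^{-D(\tau)/x}\le e^K\prod_k\bigl(xp_k/g_k+e^{-g_k/x}\bigr).$$
In each factor the second term is smaller than the first, because $g_k/x\ge\epsilon^{-0.1}$ and $p_k\ge\epsilon^{1.05}$.

Put $x_0=4e^\kappa z_*$. By (6), the bounds (7) apply to both $x_0$ and $2x_0$.

*Some shift has a small deficit.* The shifts at which a photon crosses a chip boundary form $K$ arithmetic progressions with step $1/M$. Hence another progression with this step stays at distance at least $1/(2KM)$ from all of them. At least $M/L$ of its points lie within $1/L$ of $\tau_{\rm ML}$, and by (6) they satisfy $z(\tau)\le e^\kappa z_*$.

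Among these points, choose greedily at least $M/(LK^2)$ that use disjoint sets of chips. By (7), each has $D\le Kx_0$ with probability at least $2^K/M$, independently of the others. Thus, except with probability $\exp\{-2^K/(LK^2)\}$, there is a shift $\tau_*$ such that $D\le Kx_0$ at all shifts within distance $r=1/(3\Lambda M)$ of it.

*All unlikely shifts have a large deficit.* The circle splits into at most $KM$ intervals on which the chips $i_k$ are fixed. By (7) and a union bound, except with probability $K2^{-K}$,
$$D(\tau)>2Kx_0\quad\text{whenever}\quad z(\tau)\ge16ex_0.$$
By (6) and $|\dot\ell|\le\kappa K$, for a suitable $C$ this covers the $r$-neighborhood of every $\tau$ with
$$\ell(\tau)<\ell(\tau_{\rm ML})-C\Lambda/L.\tag{8}$$

*Choosing the waveform.* Averaged over $\{U_i\}$, the probability that any of the above fails is at most $e^{-c\Lambda}$. Also, $E\|w_0\|^2\le\epsilon$. Hence some deterministic choice of $\{U_i\}$ has $\|w_0\|^2\le2\epsilon$ and failure probability at most $2e^{-c\Lambda}$.

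Smooth this $w_0$ with $W=M^2\le e^{CL\Lambda}$. The kernel mass outside $[-r,r]$ affects the photon part by at most $3\Lambda\Gamma/M\le\epsilon$. Since $Kx_0\ge10\Lambda\epsilon^{0.3}$, the photon part at $\tau_*$ exceeds that at every shift satisfying (8) by at least $3\Lambda\epsilon^{0.3}$. Finally, (4) gives
$$\Pr\{\max|Z|\ge\Lambda\epsilon^{0.3}\}\le(2+2M^2)\exp\{-\Lambda\epsilon^{-0.4}/(4\sigma^2)\}\le e^{-\Lambda}.$$
Outside all these exceptional events, no shift satisfying (8) maximizes $Q_w$. $\square$

**Corollary 1.** *Let $h=\delta$ and let Assumption A hold.*

*(a) There are correlators of bandwidth $e^{O(\Lambda^2\ln\Lambda)}$ with $\mathrm{MSE}(w)\le(1+o(1))/(\Lambda J_{\rm p})$.*

*(b) For every $\gamma>0$ and every sufficiently small fixed $\Delta>0$, there are correlators of bandwidth $e^{C\Lambda/\Delta^2}$ such that, for all large $\Lambda$,*
$$P_{\rm e}(\Delta,w)\le\exp\{-(1-\gamma)\Lambda J_{\rm p}\Delta^2/2\}.$$

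*(c) The logarithmic correlator, as well as its truncation to $\lceil\Lambda\rceil$ harmonics, satisfies the inequality in (b) with $J_{\rm c}$ in place of $J_{\rm p}$.*

**Proof.** Take $\theta=0$ and $\eta\in(0,1/2)$. The function $E\ell(\tau)/\Lambda$ has a unique maximum at $0$, with second derivative $-J_{\rm p}$. Apply Chernoff bounds to $\ell$ and $\ddot\ell$ on a finite net of shifts, and use the fact that their derivatives are bounded by $CK$. This gives $r,c'>0$, depending on $\eta$, such that except with probability $e^{-c'\Lambda}$,
$$\ddot\ell\le-(1-\eta)\Lambda J_{\rm p}\ \text{ on }[-r,r],\qquad \ell(\tau)\le\ell(0)-c'\Lambda\ \text{ for }|\tau|\ge r.$$
On this event and that of Theorem 2, for large $L$, both $\tau_{\rm ML}$ and $\hat\theta_w$ lie in $(-r,r)$. Strong concavity then gives
$$|\hat\theta_w|\le\frac{|\dot\ell(0)|}{(1-\eta)\Lambda J_{\rm p}}+\frac{C}{\sqrt L}.$$

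The Poisson sum $\dot\ell(0)$ has mean zero, variance $\Lambda J_{\rm p}$ and bounded terms. Taking $L=\Lambda\ln\Lambda$, and letting $\eta\to0$ after $\Lambda\to\infty$, proves (a).

For (b), take $L=(C/\eta\Delta)^2$ and use Bernstein's inequality,
$$\Pr\{|\dot\ell(0)|\ge x\}\le2\exp\{-x^2/(2\Lambda J_{\rm p}+Cx)\},$$
with $x=(1-\eta)^2\Lambda J_{\rm p}\Delta$. Choose $\eta$ small in terms of $\gamma$. For small $\Delta$, the exceptional events are negligible compared with the claimed bound.

For (c), apply the same argument to $Q_w$ in place of $\ell$, with $w=\ln V$, which differs from (3) by a constant. Its mean is uniquely maximized at $0$, by Gibbs' inequality for $V$. There,
$$[E\ddot Q_w(0)]^2/\operatorname{Var}\dot Q_w(0)=\Lambda J_{\rm c}.$$
The exponential moment of the gains and (4) supply the needed tail bounds. The truncations converge to $\ln V$ together with all derivatives, so they have the same exponent. $\square$

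### 4.2 The Case of Sub-Exponential Bandwidth

The converse applies when either the correlator or the receiver's front end is band-limited. Write $\hat h_k$ and $\hat w_k$ for the Fourier coefficients.

**Theorem 3.** *Let Assumption A hold. For every $\gamma>0$ there are $\Delta_0,\Lambda_0,C>0$ with the following property. Let $\Lambda\ge\Lambda_0$, $0<\Delta\le\Delta_0$, $W\ge1$ and $R:=\ln(\Lambda W)\le\Lambda$. Suppose that $|\hat h_k|\le1$ for all $k$, and that $\hat h_k\hat w_k=0$ for $|k|>W$. Then*
$$P_{\rm e}(\Delta,w)\ge\exp\Bigl\{-(1+\gamma)\frac{\Lambda J_{\rm c}\Delta^2}{2}-CR\ln\frac{e\Lambda}{R}\Bigr\}.$$

The second term in the exponent is $o(\Lambda)$ when $W=e^{o(\Lambda)}$. The proof shows that such a correlator cannot distinguish, with exponentially small error, between two models that have the same mean photo-current. A change of measure then finishes the argument.

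Put $s=\sigma\sqrt\Lambda$, and let $\mathcal H$ be the space of real trigonometric polynomials of degree at most $W$. Let $H$ be the operator that convolves with $h$, projects onto $\mathcal H$, and divides by $s$. Then $\|Hv\|\le\|v\|/s$ and $\|H\delta_t\|^2\le(2W+1)/s^2$.

For a finite configuration $X$ of marked points $(t,g)$, write $HX=\sum gH\delta_t$. Up to the factor $s$, the correlator output is that produced by $HX+n$, where from now on $n$ has unit spectral density. Intensities of marked processes are taken relative to the measure $m=\Lambda\,dt\,P(g)$.

We use the Mecke formula [15, Ch. 4]: a Poisson process $X$ with finite intensity measure $\mu$ satisfies, for $F\ge0$,
$$E\sum_{S\subset X,\,|S|=i}F(S,X)=\frac1{i!}\int E\,F(S,X+S)\,\mu^{\otimes i}(dS).\tag{9}$$

The following lemma bounds the cost of replacing part of the shot noise by its mean. The selection of the configuration $S$ in its proof is adapted from [11].

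**Lemma 1.** *Let $X$ and $\Xi$ be independent Poisson processes with intensities $\nu,u\in[a,1/a]$, where $a>0$ and $\Lambda\ge1$. Let $\mathcal A\subset\mathcal H$ be closed and convex, and suppose that $\Pr\{HX+H\Xi\in\mathcal A\}\ge e^{-r}$, with $1\le r\le5\Lambda$. Then*
$$\Pr\{\operatorname{dist}(HX+EH\Xi,\mathcal A)\le C_1\sqrt r\}\ge\exp\{-Cr\ln(C\Lambda/r)\},$$
*where $C_1$ and $C$ depend only on $a$, $\sigma$ and $\overline{g^2}$.*

**Proof.** Put $C_1^2=16\overline{g^2}/(a\sigma^2)$ and $k=4r$. Call a configuration $x$ *close* if $\operatorname{dist}(Hx+EH\Xi,\mathcal A)\le C_1\sqrt r$. Let $F(x,\xi)$ be the indicator that $Hx+H\xi\in\mathcal A$ and that no $S\subset\xi$ with $|S|\le k$ makes $x+S$ close. We claim that
$$E\,F(x,\Xi)\le e^{-2r}\quad\text{for every }x.\tag{10}$$

Suppose that this fails for some $x$. For finite configurations $S$, put
$$\beta(S)=2^{-|S|}E\,F(x,S+\Xi),$$
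and choose $S$ with $\beta(S)\ge\frac12\sup\beta$. Then $\beta(S)\ge e^{-2r}/2$. Hence $|S|\le k$, and the event $\mathcal E=\{F(x,S+\Xi)=1\}$ has probability at least $e^{-3r}$.

By (9), the mean intensity of $\Xi$ conditioned on $\mathcal E$ is $\rho u$, where
$$\rho(t,g)=\frac{2\beta(S+\{(t,g)\})}{\beta(S)}\le4.$$
Put $v=(\rho-1)/4$. Jensen's inequality gives
$$E\Bigl[\sum_\Xi v\Bigm|\mathcal E\Bigr]\le\ln E\exp\Bigl\{\sum_\Xi v\Bigr\}+\ln\frac1{\Pr(\mathcal E)},$$
so $\int(\rho v-e^v+1)u\,dm\le3r$. Since $|v|\le1$, we have $e^v-1\le v+v^2$, and therefore
$$\int(\rho-1)^2u\,dm\le16r.$$

Now $E[H\Xi\mid\mathcal E]=EH\Xi+Hd$, where $d(t)=\Lambda\sum_gg(\rho-1)uP(g)$. By the Cauchy–Schwarz inequality, $\|d\|^2\le16\overline{g^2}\Lambda r/a$, and so $\|Hd\|\le C_1\sqrt r$.

On $\mathcal E$, the vector $H(x+S)+H\Xi$ lies in $\mathcal A$. By convexity, so does its conditional mean. Hence $x+S$ is close, which forces $F(x,S+\Xi)\equiv0$. This contradiction proves (10).

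By (10), with probability at least $e^{-r}-e^{-2r}\ge e^{-r}/2$, some $S\subset\Xi$ with $|S|\le k$ makes $X+S$ close. For $N=C\Lambda\ge k$ with $C$ large enough, $\Pr\{|X|+k>N\}\le e^{-r}/4$. Apply (9) first to $\Xi$ and then to $X$, using $u\le a^{-2}\nu$:
$$\begin{aligned}
\frac{e^{-r}}4&\le\sum_{i\le k}\frac1{i!}\int\Pr\{X+S\text{ is close},\ |X+S|\le N\}\,(um)^{\otimes i}(dS)\\
&\le a^{-2k}E\Bigl[\sum_{i\le k}\binom{|X|}{i};\ X\text{ is close},\ |X|\le N\Bigr]\\
&\le a^{-2k}(eN/k)^k\Pr\{X\text{ is close}\}.
\end{aligned}$$
This is the claimed bound. $\square$

**Proof of Theorem 3.** Take $\Delta_0\le1/8$. If $w$ has a period smaller than $1$, then so does $Q_w$, and $P_{\rm e}\ge1/2$. We may therefore assume that distinct shifts of $w$ are distinct functions. The maximizer of $Q_w$ is then almost surely unique. Indeed, given the photons, $Q_w$ is a continuous Gaussian process on a compact space whose increments have positive variances, and such a process has a unique maximizer almost surely [17, Lemma 2.6].

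*Step 1: The probability of a given peak.* Restrict the search temporarily to the shifts $j/M$, and denote the resulting estimate by $\hat\theta^{(M)}$. All bounds below are uniform in $M$. The set $\mathcal C_j$ of inputs for which $j/M$ wins is convex. By symmetry, $\Pr\{n\in\mathcal C_j\}=1/M$. For $z\in\mathcal H$, define
$$\psi_j(z)=M\Pr\{z+n\in\mathcal C_j\}=E\bigl[e^{\langle z,n\rangle-\|z\|^2/2}\bigm|n\in\mathcal C_j\bigr].$$
Then $\sum_j\psi_j=M$. The Gaussian measure of a translate of a convex set is log-concave in the translation [16], so $\psi_j$ is log-concave. The Cauchy–Schwarz inequality gives
$$\psi_j(z+d)^2\le\psi_j(z)\,\psi_j(z+2d)\,e^{\|d\|^2}.\tag{11}$$

We also have
$$\psi_j(z)\le CW^2(1+\|z\|^2).\tag{12}$$
To see this, let $z_\tau$ be the shift of $z$ by $\tau$, and let $n_{\mathcal H}$ be the projection of $n$ onto $\mathcal H$. The function $\tau\mapsto\langle z_\tau,n\rangle$ has Lipschitz constant at most $G=2\pi W\|z\|\|n_{\mathcal H}\|$. Counting the grid points within $1/(3+G)$ of zero gives
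$$e^{\langle z,n\rangle}\le e(3+G)\frac1M\sum_ie^{\langle z_{i/M},n\rangle}.$$
The right side is invariant under grid shifts of $n$, so its expectation given $\mathcal C_j$ equals its unconditional expectation. Multiplying by $e^{-\|z\|^2/2}$ and shifting the Gaussian mean in each term, we get
$$\psi_j(z)\le e\bigl[3+2\pi W\|z\|\bigl(\|z\|+\sqrt{2W+1}\bigr)\bigr],$$
which implies (12).

*Step 2: Two auxiliary models with a common mean.* Let $f_\pm(t)=f(t\mp\Delta)$, and define
$$x_\pm=\frac{\bar g(f-f_\pm)}{V},\qquad \nu_\pm(t,g)=f_\pm(t)\bigl(1+[gx_\pm(t)]\bigr),$$
where $[\cdot]$ denotes clipping to $[-1/2,1/2]$. These intensities are bounded above and away from zero, uniformly in $\Delta$. Put
$$b_\pm(t)=\Lambda\bar gf(t)-\Lambda\sum_gg\,\nu_\pm(t,g)P(g).$$
Under the model $\tilde P_\pm$, the input is $z_\pm+n$, where $z_\pm=HX_\pm+Hb_\pm$ and $X_\pm$ is a Poisson process with intensity $\nu_\pm$. Both $z_+$ and $z_-$ have mean $\bar z=H(\Lambda\bar gf)$.

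*Step 3: The two distributions of the peak overlap.* Take $X_+$ and $X_-$ independent, and consider the noisier signal
$$z=z_++z_--\bar z.$$
We have $E\|z\|^2\le C(\Lambda+W)$. For large $\Lambda$, the event $\mathcal B=\{\|z\|\le e^R\}$ therefore has probability at least $3/4$, and on it $\psi_j(z)\le e^{4R}$ by (12).

Since $\sum_jE[\psi_j(z);\mathcal B]\ge3M/4$, at least $Me^{-4R}/4$ indices satisfy $E[\psi_j(z);\mathcal B]\ge1/2$. For each such index, the closed convex set
$$\mathcal A_j=\{v\in\mathcal H:\ \psi_j(v)\ge1/4,\ \|v\|\le e^R\}$$
contains $z$ with probability at least $e^{-4R}/4\ge e^{-5R}$.

Write $R'=R\ln(e\Lambda/R)$. Apply Lemma 1 with $r=5R$, $X=X_+$ and $\Xi=X_-$, to the appropriate translate of $\mathcal A_j$. With probability at least $e^{-CR'}$, there is $d$ such that $z_++d\in\mathcal A_j$ and $\|d\|\le C\sqrt R$. On this event, (11) and (12) give $\psi_j(z_+)\ge e^{-CR}$. The same argument applies with the signs exchanged. Hence, for each of these indices and for both signs,
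$$\tilde P_\pm\{\hat\theta^{(M)}=j/M\}=\frac{E\psi_j(z_\pm)}M\ge\frac{e^{-CR'}}M.$$

The closed arcs $F_+=[-1/2,0]$ and $F_-=[0,1/2]$ cover the circle. Sum the last inequality over the indices and let $M\to\infty$. Since $\hat\theta^{(M)}\to\hat\theta_w$ almost surely and the arcs are closed,
$$\tilde P_+\{\hat\theta_w\in F_+\}+\tilde P_-\{\hat\theta_w\in F_-\}\ge e^{-CR'}.\tag{13}$$

*Step 4: Change of measure.* Let $P_\pm$ be the true model with $\theta=\pm\Delta$, and put $\alpha=1+\gamma/2$. Consider the likelihood ratio on the pair consisting of the marked points and the Gaussian component. The Poisson and Gaussian moment formulas give
$$\begin{aligned}\ln E_{P_\pm}\Bigl(\frac{d\tilde P_\pm}{dP_\pm}\Bigr)^\alpha
={}&\int f_\pm\bigl\{(1+[gx_\pm])^\alpha-1-\alpha[gx_\pm]\bigr\}dm\\
&+\frac{\alpha(\alpha-1)}2\|Hb_\pm\|^2.\end{aligned}$$
As $\Delta\to0$, uniformly in $t$ and $\Lambda$,
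$$x_\pm=\pm\Delta\bar g\dot f/V+O(\Delta^2),\qquad b_\pm=\Lambda(\sigma^2x_\pm+o(\Delta)).$$
Here the clipping is negligible because $\overline{g^2}<\infty$. The logarithm above is therefore at most
$$\frac{\alpha(\alpha-1)\Lambda}{2}\Bigl(\int Vx_\pm^2dt+o(\Delta^2)\Bigr)=\frac{\alpha(\alpha-1)\Lambda\Delta^2}{2}(J_{\rm c}+o(1)).$$

Under $P_\pm$, the event $\hat\theta_w\in F_\pm$ implies an error of at least $\Delta$. Hölder's inequality now gives
$$P_{\rm e}(\Delta,w)\ge\tilde P_\pm\{\hat\theta_w\in F_\pm\}^{\alpha/(\alpha-1)}\exp\Bigl\{-\frac{\alpha\Lambda\Delta^2}{2}(J_{\rm c}+o(1))\Bigr\}.$$
Choose the sign with the larger term in (13), and take $\Delta_0$ small enough. $\square$

For $h=\delta$, Theorem 3 and Corollary 1 together locate the scale of the transition. Fix a small $\gamma$, and then a sufficiently small $\Delta$. There are constants $0<\rho_1<\rho_2<\infty$ such that, for all large $\Lambda$, the best exponent among correlators of bandwidth $W$ satisfies
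$$\sup_w\frac{-\ln P_{\rm e}(\Delta,w)}{\Lambda\Delta^2/2}\ \begin{cases}\le(1+2\gamma)J_{\rm c},&W\le e^{\rho_1\Lambda},\\ \ge(1-\gamma)J_{\rm p},&W\ge e^{\rho_2\Lambda}.\end{cases}$$
The logarithmic correlator already attains $(1-\gamma)J_{\rm c}$. We have not determined the exact exponent between these two ranges, nor whether a sub-exponential bandwidth can reduce the MSE itself below $1/(\Lambda J_{\rm c})$ by a constant factor.
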